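\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ltr}{\mathcal{L}_{\mathrm{transfer}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\TV}{TV}

\title{\textbf{On the Sufficiency of Finite VC Dimension for\\ Learning Optimally Transferable Substitutes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A black-box attacker usually trains a substitute model, freezes it, and runs a white-box attack on it in the hope of fooling an unseen target. Wang and Farnia proposed that the success of this pipeline is governed by generalization. We determine when the pipeline can be optimal. For every target class of finite VC dimension or pseudo-dimension, we show how to learn a short list of frozen substitutes whose exact white-box attacks transfer to the whole class almost as well as the best attack designed with full knowledge of the data distribution. The sample size is polynomial in the primal and dual dimensions of the class and in the inverse accuracy. It does not depend on the perturbation sets, on weight norms, or on smoothness. Earlier guarantees of this kind required a finite or online-learnable class, which excludes even linear classifiers. For binary classifiers, finite VC dimension is also necessary. Our substitutes are noisy, randomly rounded ensembles, and we prove that plain ensembles cannot replace them. There are ReLU network classes of pseudo-dimension at most two in which every ensemble generalizes and one member transfers almost perfectly, yet every rule for learning ensembles of bounded size has transferability close to zero.
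\end{abstract}

\section{Introduction}
Adversarial examples computed for one classifier often fool another \cite{szegedy}. This makes it possible to attack a model without querying it. The attacker fits a \emph{substitute} to its own data, or an ensemble of several models \cite{liu}, and perturbs each new input so as to maximize the substitute's loss. Once the substitute is fixed the attack is determined, so everything rests on how the substitute is trained.

The adversarial example game of Bose et al.\ \cite{bose} gives this problem a precise objective. The \emph{transferability} of an attack is the loss it inflicts on the most resistant member of a target class. The \emph{value} of the game is the largest transferability of any attack. Wang and Farnia \cite{wang} pointed out that the attacker must play this game from a sample, and asked whether better generalization yields better transfer. They bounded the gap between training and test transferability for smooth, spectrally bounded substitutes, and observed that regularized substitutes transfer better.

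A small gap does not make an attack good, however: the attack that changes nothing has a small gap. The question behind their work is therefore still open. \emph{If the target class generalizes, can one learn substitutes whose adversarial examples attain the value of the game?}

Two obstacles stand in the way. First, the attack selects its point by maximizing over a large set, so uniform convergence for the targets says little about the losses under attack. Second, near an equilibrium many perturbations are almost tied for the substitute, and transferability depends on how these ties are resolved. An arbitrarily small training error can resolve all of them in favor of one target. No-regret learning avoids both obstacles \cite{freund,perdomo}, but it needs the class to be learnable online. That is a much stronger property than generalization, and it fails for thresholds on the line \cite{littlestone}.

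We answer the question affirmatively, and show that the answer becomes negative for substitutes of the usual kind. Our contributions are:
\begin{itemize}[leftmargin=7mm]
\item Proving that $\widetilde O(d\,(d^*)^3/\eta^{12})$ samples suffice to learn frozen substitutes whose white-box attacks come within $\eta$ of the value of the game, where $d$ and $d^*$ are the primal and dual dimensions of the target class (Theorem~\ref{thm:main})
\item Characterizing the binary classes for which optimal transfer can be learned as exactly those of finite VC dimension (Corollary~\ref{cor:vc})
\item Showing that single members and plain ensembles of the target class, of any prescribed size, admit no such guarantee, even when their clean and adversarial losses generalize (Theorem~\ref{thm:lower})
\end{itemize}
These results are statistical. They assume that the white-box problem is solved exactly, and we make no claim about running time.

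\section{Related Work}
Equilibria of the adversarial example game were studied in \cite{bose,meunier}. These works establish minimax theorems and give algorithms for the empirical game, but they do not show that a learned attack is near-optimal on new data. Pal and Vidal \cite{pal} prove a generalization bound for the defender in a locally linear model. The bound of \cite{wang} concerns the attacker. It depends on the norms and smoothness of the substitute, and it does not compare the attack with the value of the game. Yao et al.\ \cite{yao} analyze ensemble attacks against a target drawn from a distribution over models, whereas our guarantee holds for all targets at once.

The closest positive result is due to Perdomo and Singer \cite{perdomo}. Following Freund and Schapire \cite{freund}, they obtain an optimal attack on a finite set of classifiers by mixing best responses to the ensembles produced by multiplicative weights. An online-to-batch conversion extends this argument to online-learnable classes; see Farina and Perdomo \cite{farina} for a general reduction of this type. To our knowledge, no guarantee was known for general VC classes.

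On the defender's side, Montasser, Hanneke and Srebro \cite{mhs} proved that VC classes are robustly learnable, but only improperly. The sample complexity was recently improved in \cite{montasser,hanneke}. Our two theorems give an analogous picture for the attacker. They do not follow from the defender's results: in Theorem~\ref{thm:lower} every ensemble is a near-optimal defender, and the learned attacks still fail.

Our construction borrows several ideas. The use of bagging to control a worst case over a perturbation set follows Montasser \cite{montasser}. Sparsifying an ensemble through the dual VC dimension is due to Moran and Yehudayoff \cite{moran}. Rounding to a randomly shifted grid is a standard way to gain stability \cite{impagliazzo}. The rank penalty in Definition~\ref{def:round} is related to maximal lotteries \cite{fishburn}, and the role of our noise resembles that of the random weights in the isolation lemma \cite{mvv}.

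\section{Preliminaries: Attack Schemes and Substitutes}
Let $P$ be an unknown distribution of labeled inputs $(X,Y)\in\mathcal X\times\mathcal Y$, with $\mathcal Y$ finite. Let $\mathcal F$ be the target class and $\ell$ a loss with values in $[0,1]$. The attacker may replace an input $x$ by any point of a nonempty set $U(x)$.

\begin{assumption}\label{as:U}
All the sets $U(x)$ lie in one countable set $\mathcal X_0\subseteq\mathcal X$, and $\{x: x'\in U(x)\}$ is measurable for each $x'\in\mathcal X_0$.
\end{assumption}

The sets $U(x)$ may be infinite and are otherwise arbitrary. An \emph{attack scheme} $\delta$ measurably assigns to each $(x,y)$ a distribution on $U(x)$. As in \cite{bose,wang}, its transferability and the value of the game are
\begin{equation}
\Ltr(\delta)=\inf_{f\in\mathcal F}\ \E_{(X,Y)\sim P,\ X'\sim\delta(X,Y)}\bigl[\ell(f(X'),Y)\bigr],
\qquad V^*=\sup_\delta\ \Ltr(\delta).
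\end{equation}
The supremum is over all attack schemes, including those that depend on $P$. The main example of $U(x)$ is the set of rational points in a norm ball of radius $\epsilon$ around $x\in\mathbb R^D$. When the losses are uniformly Lipschitz in the input, as in \cite{wang}, restricting to rational points does not change $V^*$.

\begin{mydef}\label{def:sub}
A \emph{substitute} is a function $h:\mathcal X_0\times\mathcal Y\to\mathbb R$. We read $h(x,y)$ as the loss the substitute assigns to label $y$ at $x$, for instance its negative score for that label. Its \emph{white-box attack} sends $(x,y)$ to a maximizer of $h(\cdot,y)$ on $U(x)$. For a distribution $\nu$ over substitutes, the scheme $\delta_\nu$ draws $h\sim\nu$ independently of $(x,y)$ and applies the white-box attack of $h$.
\end{mydef}

A learner knows $\mathcal F$, $\ell$ and $U$, receives $n$ independent samples from $P$, and outputs $\nu$. The substitutes are then frozen and never see the input they are used on. More than one substitute is needed in general, since optimal attacks may have to be randomized \cite{perdomo}.

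To shorten the notation, we enumerate $\mathcal Z=\mathcal X_0\times\mathcal Y$ as $1,2,\dots$ in any fixed order. A labeled input gives the \emph{feasible set} $A=U(x)\times\{y\}\subseteq\mathcal Z$. A target $f$ gives the function $g(x',y)=\ell(f(x'),y)$, and $\mathcal G\subseteq[0,1]^{\mathcal Z}$ denotes the class of these functions. We write $\ip{q}{u}=\sum_z q(z)u(z)$.

\begin{assumption}\label{as:dim}
The class $\mathcal G$ has pseudo-dimension at most $d$, where $d\geq 1$. That is, there are no $z_1,\dots,z_{d+1}$ and thresholds $\tau_1,\dots,\tau_{d+1}$ for which $(\mathbf 1[g(z_i)>\tau_i])_i$ takes all $2^{d+1}$ values as $g$ ranges over $\mathcal G$.
\end{assumption}

We let $d^*\ge1$ be an upper bound on the \emph{dual} pseudo-dimension. This is the largest $k$ for which there are $g_i\in\mathcal G$ and $\tau_i$, $i\le k$, such that $(\mathbf 1[g_i(z)>\tau_i])_i$ takes all $2^k$ values as $z$ ranges over $\mathcal Z$. For binary classifiers and the 0-1 loss, we may take $d$ to be the VC dimension of $\mathcal F$ and $d^*<2^{d+1}$ \cite{assouad}.

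\section{A Rounding Approach to Transferable Adversarial Examples}\label{sec:round}
Our first step removes the influence of small errors on near-ties. We round the substitute's loss to a randomly shifted grid, and resolve the resulting ties by the fixed order of $\mathcal Z$.

\begin{mydef}\label{def:round}
Fix a step $\rho>0$, a finite nonempty set $A$ of integers, and $u:A\to\mathbb R$. The \emph{rounded response} $R_A(u)$ is the distribution of the first maximizer of $\lfloor u/\rho+\xi\rfloor$ on $A$, where $\xi$ is uniform on $[0,1)$. For a distribution $q$ on $A$, let $F_q(z)=\sum_{z'\le z}q(z')$, and define the \emph{slack}
\begin{equation}
\Delta_A(u,q)=\max_{z\in A}\bigl[u(z)-\rho F_q(z)\bigr]-\ip{q}{u-\rho F_q}\ \ge 0 .
\end{equation}
\end{mydef}

The slack measures how far $q$ is from maximizing $u$ when each point is charged for its rank under $q$ itself. The next proposition relates it to rounding. All proofs are in the Appendix.

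\begin{prop}\label{prop:round}
\begin{enumerate}[label=(\alph*),leftmargin=7mm]
\item The map $u\mapsto R_A(u)$ is continuous, $R_A(u)$ is supported on $\{z:u(z)\ge\max_A u-\rho\}$, and $\Delta_A(u,R_A(u))=0$.
\item For every distribution $q$ on $A$ and independent $Z,Z'\sim q$, the total variation distance satisfies
\[
\TV\bigl(q,R_A(u)\bigr)\le 2\Pr\bigl[u(Z)\ne u(Z')\bigr]+4\sqrt{\Delta_A(u,q)/\rho}.
\]
\end{enumerate}
\end{prop}

The bound in (b) does not involve $|A|$. It says that a rounded substitute reproduces an attack $q$ under two conditions: the slack is small, and $u$ is constant on most of the mass of $q$. We will obtain the first condition by bagging and the second by adding noise in stages.

The training procedure has parameters $K,B,m$ and $\rho$. A preliminary sample is used to restrict attention to a finite part $\{1,\dots,N\}$ of $\mathcal Z$ (Lemma~\ref{lem:trunc}). Let $\mathcal W$ be the closed convex hull of $\mathcal G$ on this part; its elements are the losses of ensembles. Stage $k=1,\dots,K$ produces a function $\widehat w_k$. The earlier stages define \emph{cells} and a random \emph{noise function}:
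\begin{equation}\label{eq:noise}
c_j(z)=\bigl(\widehat w_1(z),\dots,\widehat w_j(z)\bigr),\qquad
\zeta_k(z)=\frac1K\sum_{j<k}\sigma_j\bigl(c_j(z)\bigr).
\end{equation}
Here the $\sigma_j(c)$ are independent uniform signs, one for each $j$ and each value $c$. Stage $k$ runs as follows.
\begin{enumerate}[leftmargin=7mm]
\item Draw $2B-1$ new samples, with feasible sets $A_i$. Give each its own independent copy $b_i$ of $\zeta_k$.
\item For every set $I$ of $B$ of these samples, find an ensemble $w_I\in\mathcal W$ that is optimal against its own rounded responses:
\begin{equation}\label{eq:fixed}
\sum_{i\in I}\ip{R_{A_i}(w_I+b_i)}{w_I}=\min_{w\in\mathcal W}\ \sum_{i\in I}\ip{R_{A_i}(w_I+b_i)}{w}.
\end{equation}
\item Let $\bar w$ be the average of all the $w_I$, written as a mixture of targets. Draw $g_1,\dots,g_m$ from this mixture and $\tau_1,\dots,\tau_m$ uniformly from $[0,1]$, all independently. Set $\widehat w_k=\frac1m\sum_{l}\mathbf 1[g_l>\tau_l]$.
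\end{enumerate}
To generate a substitute, draw $k$ uniformly from $\{1,\dots,K\}$, a fresh copy of $\zeta_k$, and a shift $\xi$. Then set
\begin{equation}\label{eq:sub}
h(z)=\Bigl\lfloor \frac{\widehat w_k(z)+\zeta_k(z)}{\rho}+\xi\Bigr\rfloor+2^{-z}\quad(z\le N),
\qquad h(z)=-\frac1\rho-1-z\quad(z>N).
\end{equation}
The term $2^{-z}$ builds the fixed order into the substitute, so $h$ has a unique maximizer on every nonempty set. Since $|\zeta_k|\le1$, this maximizer lies in $\{1,\dots,N\}$ whenever the set meets $\{1,\dots,N\}$.

\section{A Sample Complexity Bound for Substitute-Based Attacks}
\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:U} and~\ref{as:dim} hold, and let $\eta\in(0,1)$. There is a learner that uses
\begin{equation}\label{eq:n}
n=O\!\left(\frac{d\,(d^*)^3}{\eta^{12}}\,\log^3\frac{2dd^*}{\eta}\right)
\end{equation}
samples and outputs the uniform distribution $\nu$ on a list of $O(d/\eta^2)$ substitutes of the form \eqref{eq:sub}, such that for every $P$,
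\[
\E\bigl[\Ltr(\delta_\nu)\bigr]\ \ge\ V^*-\eta .
\]
Without any bound on $d^*$, the same conclusion holds with $n=2^{O(d)}\eta^{-15}\log^3(2/\eta)$. All implied constants are universal.
\end{theorem}

The infimum over targets is inside the expectation. The guarantee therefore covers a target trained on the attacker's own data, and even one chosen after the list of substitutes has been published.

As an example, take ReLU networks with $p$ weights, depth $L$, input dimension $D$ and one output, with a loss that is monotone in the margin. Then $d=O(pL\log p)$ \cite{bartlett}. Counting hyperplane arrangements layer by layer shows that $k$ thresholded networks produce at most $(kp+1)^{O(DL)}$ patterns on the inputs, so $d^*=O(DL\log p)$. The sample size is thus polynomial in the size of the network, with no restriction on its weights.

The proof follows the value $\Psi_k$ of a modified game in which the attacker also collects the noise $\zeta_k$ as a bonus. Bagging shows that some near-optimal attack $q$ for this game has small slack with respect to $\widehat w_k+\zeta_k$. If $q$ usually stays in one cell, Proposition~\ref{prop:round} shows that the substitute reproduces $q$. If not, the attacker can choose between two draws from $q$ according to the next sign table. This earns a bonus without changing the distribution of adversarial examples, so $\Psi_{k+1}$ exceeds $\Psi_k$. Such gains add up linearly over the stages. The total bonus available grows only like the square root of the number of stages, up to a logarithm, because the number of cells is polynomial. Hence the substitute reproduces $q$ at most stages.

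\begin{corollary}\label{cor:vc}
Let $\mathcal F$ be a class of binary classifiers on a countable domain, with the 0-1 loss. The following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=9mm]
\item $\mathcal F$ has finite VC dimension.
\item For every $U$, some learner of substitutes satisfies $\sup_P\bigl(V^*-\E[\Ltr(\delta_\nu)]\bigr)\to0$ as $n\to\infty$.
\item Statement (ii) holds for learners that may output arbitrary attack schemes.
\end{enumerate}
\end{corollary}

Finite VC dimension is also the condition for distribution-free uniform convergence. In this sense, generalization of the target class is exactly what makes optimal transfer learnable.

\section{A Lower Bound for Plain Ensembles}
One might hope to replace \eqref{eq:sub} by a well-trained member of the target class, or by an average of several members. This is impossible. In this section $\mathcal Y=\{\pm1\}$, classifiers take values in $[-1,1]$, and $\ell(v,y)=(1-yv)/2$. A \emph{plain ensemble} is an average $\bar f$ of members of $\mathcal F$, with repetitions allowed. Its white-box attack maximizes $\ell(\bar f(x'),y)$ over $|x'-x|\le\epsilon$, with ties broken in any way.

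\begin{theorem}\label{thm:lower}
Let $\epsilon>0$, $\eta\in(0,1)$ and $n,m\ge1$. There is a finite class $\mathcal F$ of one-hidden-layer ReLU networks on $\mathbb R$, whose loss class has pseudo-dimension at most $2$, with the following property. For every learner that maps $n$ samples to a distribution $\nu$ over plain ensembles of at most $m$ members, there is a distribution $P$ such that:
\begin{enumerate}[label=(\alph*),leftmargin=7mm]
\item every member of $\mathcal F$ has zero loss on clean data, and $\E\bigl[\inf_{\bar f}\max_{|x'-X|\le\epsilon}\ell(\bar f(x'),Y)\bigr]\ge1-\eta$, where $\bar f$ ranges over all plain ensembles;
\item the white-box attack of one member of $\mathcal F$ has transferability at least $1-\eta$;
\item $\E[\Ltr(\delta_\nu)]\le\eta$.
\end{enumerate}
\end{theorem}

By (a), any learned ensemble has no clean generalization gap, and its expected adversarial losses on training and test data both lie in $[1-\eta,1]$. So generalization of the substitute does not by itself produce transfer. On the same classes, Theorem~\ref{thm:main} attains transferability $1-2\eta$ with a sample size that depends only on $\eta$. There is no conflict with the bound of \cite{wang}, since these networks are not smooth and their norms are not bounded independently of $n$.

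\section{Conclusion}
We showed that frozen substitutes can attain the value of the adversarial example game for every target class of finite VC dimension or pseudo-dimension. The relevant form of generalization is that of the target class. Small generalization gaps of the substitute are not enough, because transfer also depends on how the substitute resolves near-ties. We do not expect the exponents in \eqref{eq:n} to be optimal, and we do not know whether the dependence on $d^*$ is necessary. It is also open whether plain ensembles of unbounded size can succeed, and whether a similar guarantee holds when the white-box problem is solved only approximately.

\appendix
\section{Proofs}
\subsection{Proof of Proposition \ref{prop:round}}
Let $u_{\max}=\max_Au$, and let $T$ be the fractional part of $u_{\max}/\rho+\xi$, which is uniform on $[0,1)$. A point $z$ maximizes the rounded function exactly when $u(z)\ge u_{\max}-\rho T$. So $R_A(u)$ is the law of the first such point, which gives the claim about its support.

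(a) Put $q=R_A(u)$ and $M(z)=\max\{u(z'):z'\in A,\ z'\le z\}$. For $z\in A$,
\[
F_q(z)=\max\Bigl\{0,\ 1-\frac{u_{\max}-M(z)}{\rho}\Bigr\},
\]
which is continuous in $u$. It follows that $u(z)-\rho F_q(z)\le M(z)-\rho F_q(z)\le u_{\max}-\rho$. If $q(z)>0$, then $u(z)=M(z)$ and $F_q(z)>0$, so both inequalities are equalities. Hence the slack is zero.

(b) Write $\pi=\Pr[u(Z)\neq u(Z')]$ and $s=\Delta_A(u,q)/\rho$. We may assume $\pi<1/2$ and $s<1/16$, since otherwise the bound is at least $1$. Define
\[
e(z)=\frac1\rho\Bigl(\max_A\,[u-\rho F_q]-u(z)\Bigr)+F_q(z),
\]
so that $e\ge0$ and $\ip{q}{e}=s$.

Let $E\subseteq A$ be a level set of $u$ with the largest $q$-mass. The squared masses of the level sets sum to $1-\pi$, so $q(E)\ge1-\pi$. Let $z_0$ be the first point of $E$, and put $E'=E\setminus\{z_0\}$. For $z\in E'$,
\[
e(z)-e(z_0)=F_q(z)-F_q(z_0)\ge q(\{z'\in E':z'\le z\}).
\]
Summing against $q$ gives $s\ge q(E)\,e(z_0)+q(E')^2/2$. Thus $e(z_0)\le2s\le\sqrt s/2$ and $q(E')\le\sqrt{2s}$, and therefore
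\[
a:=1-q(z_0)+e(z_0)\le\pi+2\sqrt s .
\]
Since $e(z)\ge0$, every $z\in A$ satisfies
\[
\frac{u(z)-u(z_0)}{\rho}\le e(z_0)+F_q(z)-F_q(z_0).
\]
The right side is always at most $a$, and it is at most $a-1$ when $z<z_0$. Hence $u(z_0)\ge u_{\max}-\rho a$, while $u(z)\le u_{\max}-\rho(1-a)$ for $z<z_0$. The rounded response is therefore $z_0$ whenever $a\le T<1-a$. Both $q$ and $R_A(u)$ give mass at least $1-2a$ to $z_0$, so their distance is at most $2a$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
We may assume that $\mathcal G$ is closed under pointwise limits, and hence compact. Indeed, a shattering involves finitely many inequalities, which can be made strict by moving the thresholds. So taking the closure changes neither dimension, and by dominated convergence it changes no transferability. Suprema over $\mathcal G$ are measurable because $\mathcal G$ has a countable dense subset.

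We use the following standard consequence of the entropy integral bound \cite[Sections 2.6 and 2.14]{vdv}. There is a universal $C_0$ such that, for every $[0,1]$-valued class of pseudo-dimension at most $d$, all points $z_1,\dots,z_B$, and independent uniform signs $\sigma_i$,
\[
\E\sup_g\Bigl|\frac1B\sum_{i}\sigma_ig(z_i)\Bigr|\le C_0\sqrt{d/B}.
\]
Put $r_B=2C_0\sqrt{d/B}$. We first establish five lemmas.

\begin{lemma}\label{lem:uc}
(a) If $q_1,\dots,q_B$ are i.i.d.\ random distributions on $\mathcal Z$, then
\[
\E\sup_{g\in\mathcal G}\Bigl|\frac1B\sum_i\ip{q_i}{g}-\E\ip{q_1}{g}\Bigr|\le r_B.
\]
(b) If $z_1,\dots,z_{2B}$ are fixed and $I$ is a uniform $B$-subset of $\{1,\dots,2B\}$, then
\[
\E\sup_{g\in\mathcal G}\Bigl|\frac1B\sum_{i\notin I}g(z_i)-\frac1B\sum_{i\in I}g(z_i)\Bigr|\le r_B.
\]
\end{lemma}
\begin{proof}
For (a), draw $z_i\sim q_i$, apply Jensen's inequality, and symmetrize. For (b), generate $I$ by pairing the indices at random and using an independent sign to select one index from each pair. Given the pairing, the expression is a difference of two Rademacher averages.
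\end{proof}

Next we pass to a finite domain. Add a dummy point $0$ with $g(0)=0$ for all $g$. This leaves $d$ unchanged and raises $d^*$ by at most one, which we absorb into $d^*$. Let $A^N=A\cap\{1,\dots,N\}$ if this set is nonempty, and $A^N=\{0\}$ otherwise. Let $V_N$ be the value of the game with feasible sets $A^N$.

\begin{lemma}\label{lem:trunc}
From $O(d/\eta^3)$ samples one can choose $N$ with $\E[V_N]\ge V^*-3\eta$.
\end{lemma}
\begin{proof}
Choose $B_0=O(d/\eta^2)$ with $r_{B_0}\le\eta$. For a batch $T=(A_1,\dots,A_{B_0})$, let
\[
v_N(T)=\max_{q_1,\dots,q_{B_0}}\ \min_{g\in\mathcal G}\ \frac1{B_0}\sum_i\ip{q_i}{g},
\]
where $q_i$ ranges over distributions on $A_i^N$. This is nondecreasing in $N$; call its limit $v_\infty(T)$. Every distribution on $A_i$ is a total variation limit of distributions on the sets $A_i^N$. Applying an arbitrary attack scheme to the batch and using Lemma~\ref{lem:uc}(a) therefore gives $\E[v_\infty(T)]\ge V^*-\eta$.

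For fixed $N$, the finite-dimensional minimax theorem gives a mixture $w$ of members of $\mathcal G$ with $V_N=\E\max_{A^N}w$. Since $v_N(T)\le\frac1{B_0}\sum_i\max_{A_i^N}w$, we have $V_N\ge\E[v_N(T)]$.

Let $N(T)$ be the least $N$ with $v_N(T)\ge v_\infty(T)-\eta$. Draw $\lceil1/\eta\rceil$ batches, and let $N$ be the largest of their values $N(T)$. By exchangeability, an independent batch $T$ has $N(T)>N$ with probability at most $\eta$. Hence $\E[V_N]\ge\E[v_N(T)]\ge\E[v_\infty(T)]-2\eta$.
\end{proof}

From now on we condition on $N$, write $A$ for $A^N$, and regard all functions as vectors indexed by $\{0,\dots,N\}$. The procedure of Section~\ref{sec:round} is run on these sets. Losses are nonnegative, so the true transferability of the substitutes \eqref{eq:sub} is at least their transferability in this finite game.

A \emph{task} is a pair $t=(A,b)$ consisting of a feasible set and a bonus function. Given a finitely supported distribution $\mathcal D$ of tasks, an \emph{attack} $q$ assigns to each $t=(A,b)$ a distribution $q_t$ on $A$. Put
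\[
\Val_{\mathcal D}(q)=\min_{g\in\mathcal G}\ \E_{t\sim\mathcal D}\ip{q_t}{g+b},\qquad\Psi(\mathcal D)=\max_q\Val_{\mathcal D}(q).
\]
The minimum is unchanged if $\mathcal G$ is replaced by its convex hull $\mathcal W$, which is compact.

\begin{lemma}\label{lem:fixed}
Equation \eqref{eq:fixed} has a solution for every finite collection of tasks.
\end{lemma}
\begin{proof}
Let $Q(w)=\sum_{i\in I}R_{A_i}(w+b_i)$, which is continuous by Proposition~\ref{prop:round}(a). Let $\Pi$ be the Euclidean projection onto $\mathcal W$. By Brouwer's theorem, the map $w\mapsto\Pi(w-Q(w))$ has a fixed point $w_I\in\mathcal W$. The optimality condition for the projection gives $\ip{Q(w_I)}{w-w_I}\ge0$ for all $w\in\mathcal W$.
\end{proof}

Fix one solution $w(T)$ for each multiset $T$ of $B$ tasks. For a sample $S=(t_1,\dots,t_{2B-1})$, with subsamples $S_I$, and for a task $t=(A,b)$, define
\[
\bar w_S=\avg_{|I|=B}w(S_I),\qquad q^S_t=\avg_{|J|=B-1}R_A\bigl(w(S_J,t)+b\bigr).
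\]
The attack $q^S$ retrains on the task it is attacking, so it is not a substitute attack. It appears only in the analysis.

\begin{lemma}\label{lem:bag}
If $t_1,\dots,t_{2B-1}$ and $t=(A,b)$ are drawn independently from $\mathcal D$, then
\[
\text{(a)}\quad\E\Val_{\mathcal D}(q^S)\ge\Psi(\mathcal D)-\rho-2r_B,
\qquad\qquad
\text{(b)}\quad\E\,\Delta_A(\bar w_S+b,\,q^S_t)\le2r_B .
\]
\end{lemma}
\begin{proof}
For a set $I$ of $B$ indices, write $w_I=w((t_i)_{i\in I})$ and $q_{I,i}=R_{A_i}(w_I+b_i)$. By \eqref{eq:fixed},
\[
v_I:=\frac1B\sum_{i\in I}\ip{q_{I,i}}{w_I+b_i}=\min_{g\in\mathcal G}\frac1B\sum_{i\in I}\ip{q_{I,i}}{g+b_i}.
\]
Let $\bar v=\E[v_I]$, and let $q^*$ attain $\Psi(\mathcal D)$. A rounded response is within $\rho$ of the maximum, so
\[
v_I\ge\frac1B\sum_{i\in I}\ip{q^*_{t_i}}{w_I+b_i}-\rho\ge\min_{g\in\mathcal G}\frac1B\sum_{i\in I}\ip{q^*_{t_i}}{g+b_i}-\rho .
\]
Lemma~\ref{lem:uc}(a) now gives $\bar v\ge\Psi(\mathcal D)-\rho-r_B$.

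(a) For $|J|=B-1$, let $q^J_t=R_A(w(S_J,t)+b)$ and
\[
e_J=\sup_{g\in\mathcal G}\Bigl[\frac1B\sum_{i\notin J}\ip{q^J_{t_i}}{g+b_i}-\E_t\ip{q^J_t}{g+b}\Bigr].
\]
Given $S_J$, the $B$ tasks outside $J$ are i.i.d. The bonus terms have mean zero and do not depend on $g$, so $\E[e_J]\le r_B$ by Lemma~\ref{lem:uc}(a). The pairs $(J,i)$ with $i\notin J$ correspond bijectively to the pairs $(I,i)$ with $i\in I$, through $I=J\cup\{i\}$. Under this correspondence $q^J_{t_i}=q_{I,i}$. Thus, simultaneously for all $g$,
\[
\E_t\ip{q^S_t}{g+b}\ \ge\ \avg_I\frac1B\sum_{i\in I}\ip{q_{I,i}}{g+b_i}-\avg_Je_J\ \ge\ \avg_Iv_I-\avg_Je_J .
\]
Minimizing over $g$ and taking expectations yields
\begin{equation}\label{eq:val}
\E\Val_{\mathcal D}(q^S)\ge\bar v-r_B,
\end{equation}
which proves (a).

(b) Put $t_{2B}=t$, and let $I$ now range over the $B$-subsets of $\{1,\dots,2B\}$. Define
\[
w^-_i=\avg_{I\not\ni i}w_I,\qquad w^+_i=\avg_{I\ni i}w_I,\qquad\bar q_i=\avg_{I\ni i}q_{I,i}.
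\]
For each $i$, the triple $(w_i^-,\bar q_i,t_i)$ has the same law as $(\bar w_S,q^S_t,t)$. Let $z_i$ maximize $w^-_i+b_i-\rho F_{\bar q_i}$ on $A_i$. For every $I\ni i$, the zero slack in Proposition~\ref{prop:round}(a) gives
\[
(w_I+b_i-\rho F_{q_{I,i}})(z_i)\le\ip{q_{I,i}}{w_I+b_i}-\rho\ip{q_{I,i}}{F_{q_{I,i}}}.
\]
The map $q\mapsto F_q$ is linear, and $\ip{q}{F_q}=(1+\|q\|_2^2)/2$ is convex on distributions. Averaging over $I\ni i$ therefore gives
\[
(w^+_i+b_i-\rho F_{\bar q_i})(z_i)\le\avg_{I\ni i}\ip{q_{I,i}}{w_I+b_i}-\rho\ip{\bar q_i}{F_{\bar q_i}}.
\]
By the choice of $z_i$, it follows that
\[
\Delta_{A_i}(w^-_i+b_i,\bar q_i)\le(w^-_i-w^+_i)(z_i)+\avg_{I\ni i}\ip{q_{I,i}}{w_I+b_i}-\ip{\bar q_i}{w^-_i+b_i}.
\]
We average this over $i$ and take expectations. The first term on the right averages to
\[
\avg_I\Bigl[\frac1B\sum_{i\notin I}w_I(z_i)-\frac1B\sum_{i\in I}w_I(z_i)\Bigr].
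\]
This is at most $r_B$ by Lemma~\ref{lem:uc}(b), because $w_I\in\mathcal W$ and the points $z_i$ do not depend on $I$. The second term has mean $\bar v$. The subtracted term has mean $\E\ip{q^S_t}{\bar w_S+b}\ge\E\Val_{\mathcal D}(q^S)$, which is at least $\bar v-r_B$ by \eqref{eq:val}. Together these prove (b).
\end{proof}

We now fix the parameters:
\[
K=\Bigl\lceil\frac{C_1d^*}{\eta^2}\log\frac{2dd^*}{\eta}\Bigr\rceil,\qquad
\rho=\frac\eta K,\qquad
B=\Bigl\lceil\frac{4C_0^2\,dK^2}{\eta^6}\Bigr\rceil,\qquad m=Bd^* .
\]
For a large enough universal constant $C_1$, they satisfy
\begin{equation}\label{eq:par}
2\log\bigl(2(Km+1)^{d^*}\bigr)\le K\eta^2,\qquad r_B\le\eta^2\rho,\qquad\rho+2r_B\le\frac{3\eta}K .
\end{equation}
For $1\le k\le K+1$, condition on the stages before $k$. Let $\mathcal D_k$ be the law of $(A,\zeta_k)$, where $A$ comes from $P$ and the signs in \eqref{eq:noise} are fresh. Put $\Psi_k=\Psi(\mathcal D_k)$.

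For $k\le K$, the sample $S_k$ of stage $k$ consists of $2B-1$ independent tasks from $\mathcal D_k$. Put $q^k=q^{S_k}$. Conditionally on the first $k$ stages, define
\[
\pi_k=\Pr\bigl[c_k(Z)\ne c_k(Z')\bigr],
\]
where $t\sim\mathcal D_k$ and, given $t$, the points $Z,Z'$ are drawn independently from $q^k_t$.

\begin{lemma}\label{lem:noise}
For every outcome of the training procedure:
\begin{enumerate}[label=(\alph*),leftmargin=7mm]
\item $\E_\sigma\|\zeta_k\|_\infty\le\eta$ and $V_N\le\Psi_k\le V_N+\eta$ for all $k\le K+1$;
\item $\Psi_{k+1}\ge\Val_{\mathcal D_k}(q^k)+\pi_k/(2K)$ for all $k\le K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The cells of $z$ are determined by at most $Km$ indicators $\mathbf 1[g_l(z)>\tau_l]$. By the Sauer--Shelah lemma for the dual class, these indicators take at most $(Km+1)^{d^*}$ patterns. For each pattern, $K\zeta_k(z)$ is a sum of at most $K$ independent signs. The maximal inequality for sub-Gaussian variables and \eqref{eq:par} give
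\[
\E_\sigma\|\zeta_k\|_\infty\le\frac1K\sqrt{2K\log\bigl(2(Km+1)^{d^*}\bigr)}\le\eta .
\]
An attack that ignores the bonus collects zero bonus on average, so $\Psi_k\ge V_N$. Conversely, any attack for $\mathcal D_k$ collects at most $\eta$ on average, and averaging it over the signs gives an attack for the game without bonus. So $\Psi_k\le V_N+\eta$.

(b) Given $A$ and the sign tables $\sigma_1,\dots,\sigma_k$, let $t=(A,\zeta_k)$ and draw $Z,Z'$ independently from $q^k_t$. Output $Z''=Z'$ if $\sigma_k(c_k(Z'))>\sigma_k(c_k(Z))$, and $Z''=Z$ otherwise.

The table $\sigma_k$ is independent of $(t,Z,Z')$. Given $(t,Z,Z')$, we therefore switch to $Z'$ with probability $\frac14\mathbf 1[c_k(Z)\ne c_k(Z')]$. This is symmetric in $Z$ and $Z'$, so the law of $Z''$ given $t$ is still $q^k_t$. Moreover, $\sigma_k(c_k(Z''))$ is the larger of the two signs. Its conditional mean is $1/2$ if the cells differ and $0$ if they agree. Hence, for every $g$,
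\[
\E\bigl[(g+\zeta_{k+1})(Z'')\bigr]=\E_{t}\ip{q^k_t}{g+\zeta_k}+\frac{\pi_k}{2K}.
\]
The conditional law of $Z''$ given $(A,\zeta_{k+1})$ is an attack for $\mathcal D_{k+1}$ with these payoffs, which proves (b).
\end{proof}

We can now prove the theorem. Lemmas~\ref{lem:bag}(a) and~\ref{lem:noise}(b), together with \eqref{eq:par}, give
\[
\E\Psi_{k+1}\ge\E\Psi_k-\frac{3\eta}K+\frac{\E\pi_k}{2K}.
\]
We sum over $k$ and use $\Psi_{K+1}-\Psi_1\le\eta$ to obtain
\begin{equation}\label{eq:pi}
\frac1K\sum_{k=1}^K\E\pi_k\le8\eta .
\end{equation}

Next, $\widehat w_k(z)$ is an average of $m$ independent indicators with mean $\bar w_{S_k}(z)$. As $z$ varies, these indicators form a class of VC dimension at most $d^*$ on the pairs $(g,\tau)$. Thus
\[
\E\|\widehat w_k-\bar w_{S_k}\|_\infty\le2C_0\sqrt{d^*/m}\le r_B.
\]
The slack is $2$-Lipschitz in $u$ for the supremum norm. So Lemma~\ref{lem:bag}(b) gives, for a fresh task $t=(A,\zeta_k)$,
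\[
\E\,\Delta_A(\widehat w_k+\zeta_k,\,q^k_t)\le4r_B\le4\eta^2\rho .
\]
The function $\widehat w_k+\zeta_k$ is constant on each cell of $c_k$. Proposition~\ref{prop:round}(b) and Jensen's inequality therefore give
\begin{equation}\label{eq:tv}
\E\,\TV\bigl(q^k_t,\,R_A(\widehat w_k+\zeta_k)\bigr)\le2\,\E\pi_k+8\eta .
\end{equation}

Let $\nu_k$ be the law of the substitute \eqref{eq:sub} for a fixed $k$. Given $A$ and $\zeta_k$, its white-box attack has law $R_A(\widehat w_k+\zeta_k)$. By Lemma~\ref{lem:noise}(a), removing the bonus from the payoff of $q^k$ costs at most $\eta$. Hence
\[
\Ltr(\delta_{\nu_k})\ge\Val_{\mathcal D_k}(q^k)-\eta-\E_t\TV\bigl(q^k_t,\,R_A(\widehat w_k+\zeta_k)\bigr).
\]
Lemmas~\ref{lem:bag}(a) and~\ref{lem:noise}(a) give $\E\Val_{\mathcal D_k}(q^k)\ge V_N-3\eta$. With \eqref{eq:tv}, we obtain
\[
\E\,\Ltr(\delta_{\nu_k})\ge V_N-12\eta-2\,\E\pi_k .
\]
Transferability is concave in $\nu$. By \eqref{eq:pi}, the mixture $\bar\nu=\frac1K\sum_k\nu_k$ thus has expected transferability at least $V_N-28\eta$. Averaging over $N$ with Lemma~\ref{lem:trunc} gives at least $V^*-31\eta$.

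Finally, draw $B_0=O(d/\eta^2)$ substitutes independently from $\bar\nu$. Given the training, the distributions of adversarial examples that they induce under $P$ are i.i.d. By Lemma~\ref{lem:uc}(a), using this list in place of $\bar\nu$ loses at most $\eta$ in expectation. The total number of samples is $K(2B-1)+O(d/\eta^3)=O(dK^3/\eta^6)$. Replacing $\eta$ by $\eta/32$ proves the first claim.

For the second claim, replace each $g$ by $\eta\lfloor g/\eta\rfloor$. This changes every transferability by at most $\eta$ and does not increase the pseudo-dimension. The nontrivial superlevel sets of the new class form at most $1/\eta$ families, one for each level, and each family has VC dimension at most $d$. A class of VC dimension at most $d$ has dual VC dimension less than $2^{d+1}$ \cite{assouad}. A dually shattered collection thus contains fewer than $2^{d+1}$ sets from each family, so we may take $d^*\le2^{d+1}/\eta$. Applying the first claim and halving $\eta$ completes the proof. \qed

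\subsection{Proof of Corollary \ref{cor:vc}}
Theorem~\ref{thm:main} shows that (i) implies (ii), and (ii) trivially implies (iii). Suppose that the VC dimension is infinite. It remains infinite after finitely many points are removed, so there are pairwise disjoint shattered sets of sizes $3n$, for $n=1,2,\dots$. Split each into triples $(a_j,a_j',a_j'')$. Let $U(a_j)=\{a_j,a_j',a_j''\}$, and let $U(x)=\{x\}$ for every other point.

Given $n$, consider the $n$ triples of the $n$th set. Choose $e_j\in\{a_j',a_j''\}$ uniformly and independently. Let $P$ be uniform on the $2n$ examples $(a_j,+1)$ and $(e_j,-1)$. Moving each $a_j$ to $e_j$ gives every classifier error $1/2$, so $V^*\ge1/2$.

A sample of size $n$ contains $e_j$ with probability at most $1/2$. If it does not, then $e_j$ is still uniform given the sample. So a learned attack moves $a_j$ to $e_j$ with probability at most $3/4$. Some target labels the points $e_j$ negative and all other points of the set positive, and its expected error is at most $3/8$. Thus, for every $n$, some $P$ has $V^*-\E[\Ltr]\ge1/8$, and (iii) fails. \qed

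\subsection{Proof of Theorem \ref{thm:lower}}
Put $a=\eta/4$ and $\gamma=a/m$. Choose $L$ with $m(1-\gamma^n/2)^L\le a$, and put $\beta=a/(2L)$ and $\beta'=\beta/(2mL)$. For binary strings, $v\preceq\theta$ means that $v$ is a prefix of $\theta$, and $|\theta\wedge v|$ is the length of their longest common prefix. For $\theta\in\{0,1\}^L$ and $|v|\le L$, let
\[
G(\theta,v)=\begin{cases}0&\text{if }v\preceq\theta,\\ 1-\beta\bigl(L-|\theta\wedge v|\bigr)-\beta'|v|&\text{otherwise.}\end{cases}
\]
In the second case, $1-a\le G(\theta,v)\le1$.

\paragraph{The class.}
Assign to the patterns $o\in\{0,1,*\}^L$ distinct points $x_o\in\{3\epsilon,6\epsilon,\dots\}$. Call a string $v$ with $|v|\le L$ \emph{feasible} for $o$ if $o_j\in\{v_j,*\}$ for all $j\le|v|$. For each feasible pair, choose a tent function $\Lambda_{o,v}$ of height $1$, with a rational peak, supported in $(x_o,x_o+\epsilon)$. Make all the supports disjoint. Define
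\[
\phi_\theta=\sum_{o,v}G(\theta,v)\Lambda_{o,v},\qquad
f_\theta(x)=\max\{-1,\min\{1,x/\epsilon\}\}-2\,\mathrm{sign}(x)\,\phi_\theta(|x|),
\]
and let $\mathcal F=\{f_\theta\}$. Each $f_\theta$ is continuous and piecewise linear with finitely many pieces, so it is a one-hidden-layer ReLU network. For $x\ge\epsilon$ and $y=\pm1$, we have $\ell(f_\theta(yx),y)=\phi_\theta(x)$.

At any labeled point, the loss is an affine function of $G(\theta,v)$ for a single $v$. Write $[v]=\{\theta:v\preceq\theta\}$. Up to complementation, the set of $\theta$ whose loss exceeds a threshold is then empty or of the form $[v']\setminus[v]$ with $v'\preceq v$. Any $k$ such sets are built from at most $2k$ sets $[v]$. These are pairwise nested or disjoint, so they produce at most $2k+1$ membership patterns. Shattering thus requires $2^k\le2k+1$, and the pseudo-dimension is at most $2$.

\paragraph{The distributions.}
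For $\theta^*\in\{0,1\}^L$, define $P_{\theta^*}$ as follows. Obtain $o$ by replacing each bit of $\theta^*$ by $*$ independently with probability $\gamma$. Draw $Y$ uniformly, and set $X=Yx_o$. The $\epsilon$-ball around $x_o$ meets exactly the tents of $o$. So when its maximum is positive, the white-box attack on the ensemble $f_{\theta_1},\dots,f_{\theta_{m'}}$ moves to the peak of a tent whose string $v$ maximizes $\sum_kG(\theta_k,v)$ among the feasible strings. We show that (a) and (b) hold for every $\theta^*$, and that (c) holds for at least one.

\paragraph{Part (a).}
The clean loss is $\phi_\theta(x_o)=0$. If $o$ has $e$ erased positions, it has $2^e$ feasible strings of length $L$. For any ensemble, one of these strings equals at most a $2^{-e}$ fraction of the members. The adversarial loss is therefore at least $(1-a)(1-2^{-e})$. Since $\E[2^{-e}]=(1-\gamma/2)^L\le a$, part (a) follows.

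\paragraph{Part (b).}
Use $f_{\theta^*}$ as the substitute. A feasible string can differ from $\theta^*$ only at erased positions. Let $j$ be the last erased position, which exists with probability $1-(1-\gamma)^L\ge1-a$. Since $\beta>\beta'>0$, the unique maximizer is the first $j$ bits of $\theta^*$ with bit $j$ flipped. These strings, for different $j$, are not prefixes of one another, and each occurs with probability at most $\gamma$. So, for each $\theta$, the selected string is a prefix of $\theta$ with probability at most $\gamma$. Every target thus has expected loss at least $(1-a)(1-a-\gamma)\ge1-\eta$.

\paragraph{Part (c).}
Consider an ensemble $\theta_1,\dots,\theta_{m'}$, with $m'\le m$, that does not contain $\theta^*$. Let $j_k$ be the first position at which $\theta_k$ differs from $\theta^*$. In a fresh pattern $o$, none of the positions $j_k$ is erased with probability at least $1-m\gamma=1-a$. Assume this event. Let $J=\max_kj_k$, and let $v^*$ consist of the first $J$ bits of $\theta^*$. We claim that $v^*$ is the unique maximizer.

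The string $v^*$ is feasible and is a prefix of no $\theta_k$. Since position $j_k$ is not erased, every feasible $v$ has
\[
|\theta_k\wedge v|\le j_k-1=|\theta_k\wedge v^*|.
\]
Hence $G(\theta_k,v)\le G(\theta_k,v^*)+\beta'L$ for all $k$. If $v$ strictly extends $v^*$, then $G(\theta_k,v)<G(\theta_k,v^*)$ for all $k$. If instead $v^*\not\preceq v$, take $k$ with $j_k=J$. Then either $|\theta_k\wedge v|\le J-2$, or $v$ has length $J-1$ and is a prefix of $\theta_k$. In both cases $G(\theta_k,v)\le G(\theta_k,v^*)-\beta+\beta'L$. Summing over the members gives
\[
\sum_kG(\theta_k,v)-\sum_kG(\theta_k,v^*)\le-\beta+m\beta'L<0 .
\]
This proves the claim. Since $G(\theta^*,v^*)=0$, the expected loss of the target $f_{\theta^*}$ under this ensemble's attack is at most $a$.

Now draw $\theta^*$ uniformly. Let $H$ be the number of positions erased in all $n$ training patterns. Given the sample, $\theta^*$ is uniform on a set of $2^H$ strings. An ensemble drawn from $\nu$ therefore contains $\theta^*$ with probability at most
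\[
m\,\E[2^{-H}]=m(1-\gamma^n/2)^L\le a.
\]
Averaged over $\theta^*$, the expected loss of $f_{\theta^*}$ under $\delta_\nu$ is thus at most $2a$. So some $\theta^*$ has $\E[\Ltr(\delta_\nu)]\le2a\le\eta$. \qed

\end{document}
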